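\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Lop}{\mathrm{L}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bnu}{\boldsymbol{\nu}}

\title{Sparsity of Multi-Kernel Regression\\ via an Annihilating Polynomial}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the representer theorem of Aziznejad and Unser for multi-kernel regression with generalized total-variation (gTV) regularization. We label every candidate kernel by a real number. Given an extreme point of the solution set, we then solve one linear system to obtain a nonzero polynomial of degree at most $M$, the number of data points, and we show that it vanishes at the labels of all active kernels. This yields both the kernel expansion and the bound $M$ on its length. The proof uses no earlier representer theorem and applies to losses that are convex but not strictly convex.
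\end{abstract}

\section{Introduction}

In regression, one estimates a function $f:\R^d\to\R$ from data $(\bx_m,y_m)$, $m=1,\ldots,M$, usually by minimizing the sum of a loss and a regularizer over an infinite-dimensional space. A representer theorem makes this tractable by describing minimizers with finitely many parameters. In a reproducing-kernel Hilbert space, for instance, the minimizer is a combination of $M$ kernels centered at the data points \cite{SHS}.

\subsection{Sparse Multi-Kernel Expansions}

Aziznejad and Unser \cite{AU} model $f$ as a sum $f_1+\cdots+f_N$ and penalize each $f_n$ by its own gTV norm $\|\Lop_n\{f_n\}\|_{\M}$. Their main result \cite[Theorem 4]{AU} says that the minimizers form a nonempty, convex, weak*-compact set, each extreme point of which consists of at most $M$ shifted kernels in total, however large $N$ is. Results of this kind go back to Zuhovickii (see \cite{BCC} for the history) and to Fisher and Jerome \cite{FJ}.

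\subsection{Earlier Proofs}

Two routes to the form of the extreme points are in use. The first one works with disjoint sets. One supposes that an extreme measure charges $M+1$ disjoint sets, reweights the pieces to reach a contradiction, and then infers that the measure is a sum of Dirac masses. Unser, Fageot, and Ward \cite{UFW} argue in this way, and \cite{AU} adapts their argument to vectors of measures. The same method is standard for moment problems \cite{HN,Pin}.

The second route is geometric. Building on theorems of Dubins \cite{Dub} and Klee \cite{Klee}, Boyer \textit{et al.}\ \cite{BCC} express an extreme solution through extreme points of a level set of the regularizer. Duval \cite{Duv} refines this by means of epigraphs. Unser and Aziznejad \cite{UA} obtain multi-kernel expansions by combining such an abstract theorem with a description of the extreme points of the unit ball of a product space. In related work, Bredies and Carioni \cite{BC} prove the existence of one sparse minimizer from the theorems of Krein--Milman and Carath\'eodory.

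\subsection{Our Contribution}

We prove \cite[Theorem 4]{AU} by counting the roots of a polynomial. We view an extreme solution as one measure $w$ and perturb it into $(1\pm h)w$, where $h=p\circ g$, the function $g$ is a fixed injection into $\R$, and $p\neq0$ is a polynomial of degree at most $M$. The $M+1$ coefficients of $p$ suffice to keep the $M$ samples unchanged. Extremality then forces $hw=0$, so that $w$ lives on at most $M$ points.

Each ingredient has a history. The perturbation $(1\pm h)w$ is the device behind the theorem of Naimark and Douglas on extremal positive measures \cite{Dou}. The function $g$ is Marczewski's characteristic function of a sequence of sets \cite{Mar}, up to a factor. Locating Dirac masses at the roots of an annihilating polynomial is the idea of Prony's method (see \cite{VMB}), where the measure is known beforehand to be sparse. Our contribution is to combine them so that the polynomial \emph{proves} the sparsity; we are not aware of an earlier proof that does so. The statement itself is not new, and neither is its extension to convex losses \cite{BCC,Duv}.

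\subsection{Roadmap}

Section 2 fixes the setting, and Section 3 constructs the labels. The theorem is stated and proved in Section 4. In Section 5, we compare the proof with the earlier ones and follow it on an example.

\section{Preliminaries}

This section collects the textbook facts that we use and the definitions that are needed to state the theorem.

\subsection{Spaces of Measures}

Let $X$ be $\R^d$ or a finite disjoint union of copies of $\R^d$. We write $\M(X)$ for the space of finite signed Borel measures on $X$, with the norm $\|w\|_{\M}=|w|(X)$. It is the dual of the space $\mathcal{C}_0(X)$ of continuous functions that vanish at infinity \cite[Theorem 6.19]{RCA}. As in any dual space, the norm is weak* lower-semicontinuous and closed balls are weak*-compact (Banach--Alaoglu, \cite[Theorem 3.15]{FA}).

For a bounded Borel function $h:X\to\R$, the measure $hw:A\mapsto\int_A h\,\mathrm{d}w$ belongs to $\M(X)$ and satisfies \cite[Theorems 6.12 and 6.13]{RCA}
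\begin{equation}\label{Eq:Norm}
\|hw\|_{\M}=\int_X |h|\,\mathrm{d}|w|.
\end{equation}

\subsection{Operators and Kernels}

We adopt the setting of \cite{AU}, in which $\mathcal{S}'(\R^d)$ is the space of tempered distributions.

\begin{definition}\label{Def:Native}
Let $\Lop$ be a linear isomorphism of $\mathcal{S}'(\R^d)$. Its native space is $\M_{\Lop}(\R^d)=\Lop^{-1}\{\M(\R^d)\}$. The weak*-topology of this space is the one induced by $\Lop^*\{\mathcal{C}_0(\R^d)\}$, that is, by the functionals $f\mapsto\langle\Lop\{f\},\varphi\rangle$ with $\varphi\in\mathcal{C}_0(\R^d)$.
\end{definition}

\begin{definition}\label{Def:Admissible}
The isomorphism $\Lop$ is kernel-admissible if it commutes with shifts and if, for each $\bx\in\R^d$, the evaluation $f\mapsto f(\bx)$ is a weak*-continuous linear functional on $\M_{\Lop}(\R^d)$. Its kernel is $\mathrm{k}(\bx,\bz)=\rho_{\Lop}(\bx-\bz)$, where $\rho_{\Lop}=\Lop^{-1}\{\delta\}$.
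\end{definition}

Since $\Lop$ commutes with shifts, we have that
\begin{equation}\label{Eq:Green}
\Lop^{-1}\{\delta(\cdot-\bz)\}=\mathrm{k}(\cdot,\bz),\qquad \bz\in\R^d.
\end{equation}

\section{Kernel Labels}

With $N$ kernels $\mathrm{k}_1,\ldots,\mathrm{k}_N$ at hand, the candidates $\mathrm{k}_n(\cdot,\bz)$ are indexed by the points $(n,\bz)$ of
\[
\Omega=\{1,\ldots,N\}\times\R^d .
\]
We give each of these points its own real label.

\begin{lemma}\label{Lem:Label}
There exists a bounded and injective Borel function $g:\Omega\to\R$.
\end{lemma}
\begin{proof}
Enumerate as $B_1,B_2,\ldots$ the sets $\{n\}\times B$, where $B$ is an open ball with rational center and radius. The function $g=\sum_{j\geq1}3^{-j}\mathbf{1}_{B_j}$ is bounded and Borel. If $u\neq v$, there is a first $j$ such that $B_j$ contains exactly one of $u$ and $v$, and then $|g(u)-g(v)|\geq 3^{-j}-\sum_{i>j}3^{-i}>0$.
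\end{proof}

The discontinuity of $g$ is harmless, because $g$ only serves to multiply measures. When $d=1$, one may also take $g(n,z)=n+\frac{1}{\pi}\arctan z$.

\section{The Representer Theorem}

We now prove the main result. It contains \cite[Theorem 4]{AU}, where the data pairs are moreover distinct and the loss is strictly convex.

\begin{theorem}[Multi-kernel representer theorem]\label{Thm:Main}
Let $\Lop_1,\ldots,\Lop_N$ be kernel-admissible operators with kernels $\mathrm{k}_1,\ldots,\mathrm{k}_N$, and let $\lambda>0$. For $m=1,\ldots,M$, let $(\bx_m,y_m)\in\R^d\times\R$ and let $\mathrm{E}(\cdot,y_m):\R\to[0,\infty)$ be convex. Then, the minimizers of
\begin{equation}\label{Pb:Main}
\sum_{m=1}^M \mathrm{E}\Big(\sum_{n=1}^N f_n(\bx_m),\,y_m\Big)+\lambda\sum_{n=1}^N\|\Lop_n\{f_n\}\|_{\M}
\end{equation}
over $\prod_{n=1}^N\M_{\Lop_n}(\R^d)$ form a nonempty, convex, and weak*-compact set. Every extreme point $(f_1,\ldots,f_N)$ of this set satisfies
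\begin{equation}\label{Eq:Expansion}
f_n=\sum_{l=1}^{M_n}a_{n,l}\,\mathrm{k}_n(\cdot,\bz_{n,l}),\quad n=1,\ldots,N,\qquad\text{with}\quad\sum_{n=1}^N M_n\leq M,
\end{equation}
for some weights $a_{n,l}\in\R$ and positions $\bz_{n,l}\in\R^d$.
\end{theorem}

\begin{proof}
We identify $(f_1,\ldots,f_N)$ with the measure $w\in\M(\Omega)$ that equals $\Lop_n\{f_n\}$ on the $n$th copy of $\R^d$. By Definition \ref{Def:Native}, and because $\mathcal{C}_0(\Omega)=\mathcal{C}_0(\R^d)^N$, this is a linear bijection and a weak* homeomorphism. The cost \eqref{Pb:Main} becomes
\[
J(w)=H(\bnu(w))+\lambda\|w\|_{\M}.
\]
Here, $\bnu(w)=\big(\sum_n f_n(\bx_m)\big)_{m=1}^M$ is linear and weak*-continuous by Definition \ref{Def:Admissible}. The function $H(\boldsymbol{t})=\sum_m\mathrm{E}(t_m,y_m)\geq0$ is convex and finite on $\R^M$, hence continuous.

\medskip
\textbf{Part 1: The Solution Set.}
The functional $J$ is convex and weak* lower-semicontinuous. The nonempty set $\{J\leq J(0)\}$ is weak*-closed and lies in the ball of radius $J(0)/\lambda$, so it is weak*-compact. Hence, $J$ attains its minimum, and the solution set $\{J\leq\min J\}$ is nonempty, convex, and weak*-compact.

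\medskip
\textbf{Part 2: The Extreme Points.}
Let $w$ be an extreme point of the solution set and let $g$ be as in Lemma \ref{Lem:Label}. The $M+1$ vectors $\bnu(w),\bnu(gw),\ldots,\bnu(g^Mw)$ of $\R^M$ are linearly dependent. In other words, there is a polynomial $p\neq0$ of degree at most $M$ such that
\begin{equation}\label{Eq:System}
\bnu(hw)=\boldsymbol{0},\qquad h=p\circ g.
\end{equation}
As $g$ is bounded, we can scale $p$ so that $|h|\leq1$. By \eqref{Eq:System} and \eqref{Eq:Norm}, we have that
\begin{equation}\label{Eq:Key}
J(w\pm hw)=H(\bnu(w))+\lambda\int_\Omega(1\pm h)\,\mathrm{d}|w|.
\end{equation}
These two costs average to $J(w)=\min J$, so both $w+hw$ and $w-hw$ are solutions. Their midpoint $w$ is extreme, whence $hw=0$. By \eqref{Eq:Norm}, $w$ is thus concentrated on the set $\{h=0\}$. This set has at most $M$ points, since $p$ has at most $M$ roots and $g$ is injective.

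Denoting these points by $(n,\bz_{n,l})$ and their masses by $a_{n,l}$, we obtain that $\Lop_n\{f_n\}=\sum_{l=1}^{M_n}a_{n,l}\,\delta(\cdot-\bz_{n,l})$ with $\sum_n M_n\leq M$. By \eqref{Eq:Green}, this is \eqref{Eq:Expansion}.
\end{proof}

The theorem and its proof have the following consequences for learning.
\begin{itemize}
\item A solution of the form \eqref{Eq:Expansion} always exists. Indeed, by the Krein--Milman theorem \cite[Theorem 3.23]{FA}, the solution set is the weak*-closed convex hull of its extreme points.
\item The points $(n,\bz_{n,l})$ are distinct, so the regularizer of such a solution is the $\ell_1$ norm $\sum_{n,l}|a_{n,l}|$ of its weights.
\end{itemize}

\begin{remark}
The proof applies to any convex and lower-semicontinuous $H:\R^M\to[0,\infty]$, provided that $J(w_0)<\infty$ for some $w_0$. One only replaces $J(0)$ by $J(w_0)$ in Part 1. This covers exact interpolation and, more generally, feasible constraints $\bnu(w)\in C$ with $C$ closed and convex.
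\end{remark}

\section{Discussion and Illustration}

In this section, we point out which steps of the earlier proofs have been removed, and we compute the polynomial in a small case.

\subsection{Comparison with Earlier Proofs}

The argument with disjoint sets \cite{AU,UFW} is the closest to ours. In our notation, it takes for $h$ a step function on $M+1$ disjoint sets of nonzero measure. What it shows is that no such sets exist, and a second argument is needed to get from there to Dirac masses. That step is left to the reader in \cite{AU}. For positive measures, it is written out in \cite[Theorem 1 and Proposition 9]{Pin}: one takes a partition of maximal size, shows that its cells are atoms, and uses inner regularity to reduce each atom to a point. Alternatively, one can bound the size of the support \cite{HN} and use that a Radon measure is concentrated on its support.

With $h=p\circ g$, there are no sets to select and there is no second argument. The space of multipliers is fixed in advance, and each of its nonzero members has at most $M$ zeros, so that $hw=0$ is already the conclusion. The price is Lemma \ref{Lem:Label}, which involves no measure. Two further steps of \cite{AU} disappear for more routine reasons. Working on $\Omega$ makes a vector-valued Fisher--Jerome theorem unnecessary. Applying \eqref{Eq:Key} to the full cost removes the reduction to an interpolation problem, and with it the need for strict convexity.

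The geometric theorems \cite{BCC,Duv,UA} cover many regularizers that our argument does not. To reach Theorem \ref{Thm:Main} along the lines of \cite{BCC,Duv}, however, one must bound the dimension of a face of a level set, use optimality to lower the count from $M+1$ to $M$, apply a theorem of Carath\'eodory type, and identify the extreme points of the unit ball of $\M(\R^d)^N$. None of these steps occurs in Section 4.

\subsection{Worked Example}

Let $d=1$, $N=2$, and $\Lop_n=\frac{1}{2n}(n^2\mathrm{I}-\mathrm{D}^2)$, where $\mathrm{D}$ is the derivative, so that $\mathrm{k}_n(x,z)=\mathrm{e}^{-n|x-z|}$. We take the single data pair $(x_1,y_1)=(0,2)$, the loss $\mathrm{E}(t,y)=\frac12(t-y)^2$, and $\lambda=1$. Then, $\nu(w)=\int_\Omega\mathrm{e}^{-n|z|}\,\mathrm{d}w(n,z)\leq\|w\|_{\M}$, with equality exactly when $w$ is nonnegative and concentrated on $\{(1,0),(2,0)\}$. It follows that $J(w)\geq\frac12(\nu(w)-1)^2+\frac32$ and that the solutions are
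\[
w_\theta=\theta\,\delta_{(1,0)}+(1-\theta)\,\delta_{(2,0)},\qquad \theta\in[0,1].
\]
With the labels $g(n,z)=n+\frac1\pi\arctan z$, we find that $\nu(w_\theta)=1$ and $\nu(gw_\theta)=2-\theta$. Up to scaling, \eqref{Eq:System} gives $p(t)=t-(2-\theta)$ and
\[
hw_\theta=\theta(1-\theta)\big(\delta_{(2,0)}-\delta_{(1,0)}\big).
\]
For $0<\theta<1$, the solution uses $2>M$ kernels, and $hw_\theta$ is a direction in which it can move both ways within the solution set. At the two extreme points, $hw_\theta$ vanishes and the root of $p$ is the label of the only active kernel.

\section{Conclusion}

We have derived the representer theorem for multi-kernel regression with gTV regularization from the Banach--Alaoglu theorem, one linear dependence in $\R^M$, and the fact that a nonzero polynomial has no more roots than its degree. The dimension $d$ and the number $N$ of kernel families affect the count only through the labels, which explains why neither appears in the bound on the number of active kernels.

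\end{document}
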